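\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\hor}{1_{\rm hor}}
\begin{document}

\title{Lock-in of stochastic approximation with iterate-dependent Markov noise in finite state space under non-monotone step sizes: the critical exponent $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Poisson equation analysis of stochastic approximation with Markov noise usually assumes non-increasing step sizes. We ask what can replace this assumption when the steps $a(n)$ are of order $n^{-k}$ and the noise is a finite irreducible, possibly periodic, chain whose kernel is Lipschitz in the iterate. The relevant quantity is the \textit{imbalance} of the steps among residue classes of the time index. For a fixed kernel it is enough that the imbalance tends to zero. For an \textit{iterate-dependent} kernel this is false. We prove that an imbalance of order $a(n)^\gamma$ guarantees lock-in to an attractor of the limiting o.d.e.\ if and only if $\gamma>1/3$. For $\gamma>1/3$, an entropy production argument gives a stretched exponential bound on the probability of failure, without assuming stability of the iterates. For $\gamma=1/3$, we construct a four-state example with o.d.e.\ $\dot\theta=-\theta$ whose iterates are bounded and, almost surely, do not converge to zero.
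\end{abstract}

\section{Introduction}

A stochastic approximation algorithm searches for a zero of a function that is observed only through noise. When the noise is Markov and iterate-dependent, the iterates in $\mathbb R^d$ take the form
\begin{align}
\theta_{n+1}=\theta_n+a(n)\,[f(\theta_n,Y_n)+M_{n+1}],\qquad
P(Y_{n+1}=y\mid\F_n)=\Pi_{\theta_n}(Y_n,y).\label{sa}
\end{align}
Here $\F_n$ is the history up to time $n$ and $\{M_n\}$ is a martingale difference sequence. If $\Gamma_\theta$ is the invariant law of $\Pi_\theta$, one expects (\ref{sa}) to follow the o.d.e.
\begin{align}
\dot\theta(t)=h(\theta(t)),\qquad h(\theta)=\sum_y\Gamma_\theta(y)f(\theta,y).\label{ode}
\end{align}
The \textit{lock-in probability} of Borkar \cite{borkar} quantifies this. It is the probability of convergence to an attractor of (\ref{ode}), given that the iterate is in a bounded neighbourhood of the attractor at a late time $n_0$.

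For martingale noise, the estimates in \cite{borkar,kamal} do not require monotone steps. Karmakar and Bhatnagar \cite{kb} extended these estimates to (\ref{sa}) through the Poisson equation method of \cite{mp}, assuming that $\{a(n)\}$ is non-increasing. They observe in a footnote that this assumption enters their proof only once, in a summation by parts. How much of it is needed?

Something is needed, because a chain of period two can be in one state at all the large steps and in another at all the small ones. The evident remedy is to give the residue classes modulo each period nearly equal shares of the total step. For a fixed kernel, any rate of equalization suffices. An iterate-dependent kernel, however, can be periodic at some values of $\theta$ and allow slips of phase at others. The iterate then influences when the slips occur, and this feedback can turn a vanishing imbalance into a drift that does not vanish. We find the exact exponent at which this becomes possible.

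Let $a(n)$ be of order $n^{-k}$, and let the imbalance (Definition \ref{def}) be $O(a(n)^\gamma)$. Our results are as follows.
\begin{enumerate}
\item If $1/3<\gamma\le1/2$, the lock-in probability is at least $1-\exp(-c\,n_0^{k(3\gamma-1)})$ for every finite irreducible chain with a Lipschitz kernel (Theorem \ref{main}). Larger values of $\gamma$ are covered by $\gamma=1/2$.
\item Consequently, the iterates converge to the attractor almost surely on the event that they visit a compact subset of its domain of attraction infinitely often (Corollary \ref{as}).
\item For $\gamma=1/3$ and every $k\in(1/2,1]$, lock-in can fail with probability one (Theorem \ref{counter}). The example is the averaging recursion $\theta_{n+1}=\theta_n+a(n)(Y_n-\theta_n)$ with four states. It satisfies all the assumptions of \cite[Section II]{kb} except monotonicity.
\end{enumerate}

The usual device of freezing the parameter does not reach this exponent. A chain that may be periodic can be coupled with its frozen version for about $a(n)^{-1/2}$ steps, which leads to the condition $\gamma>1/2$. We use instead the fact that $\Gamma_\theta(y)\,d\theta$ is almost invariant for the pair $(\theta_n,Y_n)$. Systematically favourable slips must then produce entropy, and only a limited amount can be produced. This part of the proof adapts the entropy method and the superexponential estimates developed for hydrodynamic limits \cite{gpv,kov}. The example is modelled on the skipping orbits of a charged particle along a wall in a magnetic field \cite{teller}.

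Section \ref{setup} states the assumptions. Section \ref{lock} bounds the lock-in probability. Section \ref{conv} derives almost sure convergence and compares the results with earlier work. Section \ref{fail} constructs the example. We end with some open questions.

\section{The Problem and Assumptions}\label{setup}

Let $H$ be a compact asymptotically stable invariant set of (\ref{ode}), with domain of attraction $G$. Let $B$ be a bounded open set with $H\subset B\subset\bar B\subset G$. Write $t(n)=\sum_{j<n}a(j)$. We assume the following.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item The state space $S$ is finite. Each $\Pi_\theta$ is irreducible, and $\theta\mapsto\Pi_\theta$ is locally Lipschitz.
\item $f(\cdot,y)$ is locally Lipschitz for each $y$.
\item $M_{n+1}=g(\theta_n,Y_n,\xi_{n+1})$, where the $\xi_n$ are identically distributed, $\xi_{n+1}$ is independent of $(\F_n,Y_{n+1})$, and $Eg(\theta,y,\xi_1)=0$. On compact sets of $\theta$, the function $g$ is bounded and Lipschitz in $\theta$, uniformly in its other arguments.
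\item $c_1n^{-k}\le a(n)\le c_2n^{-k}$ for $n\ge1$, where $c_1,c_2>0$ and $1/2<k\le1$.
\end{enumerate}
By \textbf{(A1)} and \textbf{(A2)}, $\Gamma_\theta$ is positive, and $\Gamma_\theta$ and $h$ are locally Lipschitz. The period of $\Pi_\theta$ may depend on $\theta$.

\begin{defn}\label{def}
For a root of unity $\omega\ne1$, the imbalance of the steps at time $n$ is
\[
\tau_\omega(n)=\max\Big\{\Big|\sum_{j=n}^{m-1}a(j)\omega^j\Big|:\ m\ge n,\ t(m)-t(n)\le1\Big\}.
\]
The steps satisfy $(\mathbf B_\gamma)$ if $\tau_\omega(n)=O(a(n)^\gamma)$ for each such $\omega$.
\end{defn}

Equivalently, for each $p$, the total steps given to any two residue classes modulo $p$ over these intervals differ by $O(a(n)^\gamma)$.

\begin{rmk}
Non-increasing steps satisfy $(\mathbf B_1)$, by summation by parts. If the $U_n$ are i.i.d.\ in $[1,2]$, Hoeffding's inequality shows that $n^{-k}U_n$ almost surely satisfies $(\mathbf B_\gamma)$ for all $\gamma<1/2$. Smaller exponents arise from cyclic schedules whose phase drifts slowly, as in Section \ref{fail}.
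\end{rmk}

\section{Lock-in probability calculation for non-monotone step sizes}\label{lock}

We assume \textbf{(A1)}--\textbf{(A4)} and $(\mathbf B_\gamma)$ with $1/3<\gamma\le1/2$. We first estimate the noise over a short window near a fixed point $\theta^*\in\mathbb R^d$.

Let $p$ be the period of $\Pi_{\theta^*}$, and let $[y]\in\mathbb Z_p$ be the cyclic class of $y$. Call an ordered pair $(y,y')$ a \textit{strong edge} if $\Pi_{\theta^*}(y,y')>0$. Along a strong edge, $[y']=[y]+1$. Each class has $\Gamma_{\theta^*}$-mass $1/p$. There is an $l_1$ such that, whenever $l\ge l_1$ and $[y']=[y]+l$, a walk of $l$ strong edges leads from $y$ to $y'$. Put $l_0=l_1+|S|$.

Take $\eta>0$ small and $0<T\le\eta$. Condition on $\F_n$, suppose that $\|\theta_n-\theta^*\|\le\eta$, and fix $N$ with $t(n+N)-t(n)\le T$. Set
\[
\alpha=a(n),\qquad \tau=\alpha^\gamma,\qquad I=\eta^3T^2\alpha/\tau^3 .
\]
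Then $\alpha\le\tau^2$, and $I$ grows as a positive power of $1/\alpha$. Constants $C$ below do not depend on $\eta,T,n,N$. Constants $c>0$ may depend on $\eta$ and $T$. All statements are for $n$ sufficiently large, given $\eta$ and $T$.

Shift time so that $n$ becomes $0$, and denote the shifted steps by $a_j$. By \textbf{(A4)} and $(\mathbf B_\gamma)$, we have $N\le CT/\alpha$ and, for $j\le N+l_0$,
\[
\alpha/C\le a_j\le C\alpha,\qquad |\beta_j|\le C\tau,\quad\text{where }\beta_j=\sum_{m<j}a_m\omega^m,
\]
for each $\omega\ne1$ with $\omega^p=1$.

Up to time $N$ the iterates stay in a ball of radius $C\eta$ about $\theta^*$. Composing $\Pi,f,g$ with the projection onto this ball does not change the process up to that time. We may therefore assume that these functions are bounded and globally Lipschitz, and that $\Pi_\theta=\Pi_{\theta^*}+O(\eta)$ for all $\theta$. In particular, $\Gamma_\theta$ and the probabilities of strong edges are at least $1/C$.

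In the next three lemmas we also condition on the sequence $\{\xi_j\}$; the bounds are uniform in it. Then $\theta_{j+1}=F_{j,Y_j}(\theta_j)$ for deterministic maps $F_{j,y}$. Both the supremum norm and the Lipschitz constant of $F_{j,y}-{\rm id}$ are at most $C\alpha$. Hence $F_{j,y}$ is a bi-Lipschitz bijection with Jacobian $1+O(\alpha)$ almost everywhere.

Let $\tilde P$ be the law of the process when $\theta_0$ is replaced by a uniform point in the ball of radius $e^{-I}$ about it. Couple this process with the original one. While their $Y$-paths agree, their iterates differ by at most $Ce^{-I}$, and so do their transition probabilities. Thus
\begin{align}
P(\text{the two $Y$-paths differ by time }N)\le CNe^{-I}.\label{couple}
\end{align}

Define the measures
\[
\nu(d\theta,y)=\Gamma_\theta(y)\,d\theta,\qquad
\mu(d\theta,y,y')=\Gamma_\theta(y)\Pi_\theta(y,y')\,d\theta .
\]
By a change of variables, the image of $\mu$ under $(\theta,y,y')\mapsto(F_{j,y}(\theta),y')$ has Lebesgue density
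\begin{align}
\sum_y\Gamma_\theta(y)\Pi_\theta(y,y')+O(\alpha)\le(1+C\alpha)\Gamma_\theta(y').\label{inv}
\end{align}

Let $\mathcal A$ be any event with $\tilde P(\mathcal A)\ge e^{-I}$, and put $Q=\tilde P(\cdot\mid\mathcal A)$. By (\ref{inv}), under $Q$ the pair $(\theta_j,Y_j)$ has a bounded density $q_j$ with respect to $\nu$. Set
\[
q_j^+(\theta,y,y')=q_{j+1}(F_{j,y}(\theta),y'),\qquad
\D_j=\int\Big(\sqrt{q_j^+(\theta,y,y')}-\sqrt{q_j(\theta,y)}\Big)^2d\mu .
\]

\begin{lem}\label{entropy}
$\sum_{j<N+l_0}\D_j\le CI$.
\end{lem}
\begin{proof}
Let $\hat q_j$ be the density of $(\theta_j,Y_j,Y_{j+1})$ under $Q$ with respect to $\mu$. Put
\[
\mathcal E_j=\int q_j\log q_j\,d\nu,\qquad K_j=\int\hat q_j\log(\hat q_j/q_j)\,d\mu .
\]
The densities are bounded and supported in sets of measure at most $C$, so these quantities are finite. Jensen's inequality gives $\mathcal E_j\ge-C$. Since $q_0\le Ce^{(d+1)I}$, we have $\mathcal E_0\le CI$.

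The number $K_j$ is the mean relative entropy of $Q(Y_{j+1}\in\cdot\mid\theta_j,Y_j)$ with respect to $\Pi_{\theta_j}(Y_j,\cdot)$. By convexity, conditioning on the whole past can only increase it. The chain rule for relative entropy therefore gives
\[
\sum_jK_j\le E_Q\log(dQ/d\tilde P)\le I .
\]
Now integrate the inequality $(\sqrt u-\sqrt v)^2\le u\log(u/v)-u+v$. We have $\int q_j\,d\mu=1$, and $\int q_j^+d\mu\le1+C\alpha$ by (\ref{inv}). Hence
\[
\int\big(\sqrt{\hat q_j}-\sqrt{q_j}\big)^2d\mu\le K_j,\qquad
\int\Big(\sqrt{\hat q_j}-\sqrt{q_j^+}\Big)^2d\mu\le K_j+\mathcal E_j-\mathcal E_{j+1}+C\alpha .
\]
Thus $\D_j\le4K_j+2(\mathcal E_j-\mathcal E_{j+1})+C\alpha$. Summing over $j$ proves the lemma.
\end{proof}

For a weight $w:\mathbb R^d\to[0,1]$, write $J_j^w(y)=\int w(\theta)q_j(\theta,y)\,d\theta$. The next lemma shows that this quantity changes little along an edge.

\begin{lem}\label{edge}
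Let $0<\ell\le1$. Suppose that $w$ is $C/\ell$-Lipschitz and that $w(\theta)^2\le C\,\Pi_\theta(y,y')/\ell$ for all $\theta$. Then
\[
|J^w_{j+1}(y')-J^w_j(y)|\le C\big(\sqrt{\D_j/\ell}+\alpha/\ell\big).
\]
\end{lem}
\begin{proof}
Write $q=q_j(\cdot,y)$ and $q^+=q_j^+(\cdot,y,y')$. Both have Lebesgue integral at most $C$. The change of variables $F_{j,y}$ gives $J^w_{j+1}(y')=\int wq^+d\theta+O(\alpha/\ell)$. By the Cauchy--Schwarz inequality,
\[
\int w|q^+-q|\,d\theta\le C\Big(\int w^2\big(\sqrt{q^+}-\sqrt q\big)^2d\theta\Big)^{1/2}\le C\sqrt{\D_j/\ell}.\qedhere
\]
\end{proof}

We can now bound the periodic components of the noise.

\begin{lem}\label{periodic}
If $\omega^p=1$ and $\omega\neq1$, then
\[
P\Big(\Big|\sum_{j<N}a_j\omega^{[Y_j]}\Big|>C\eta T\Big)\le e^{-c\alpha/\tau^3}.
\]
\end{lem}
\begin{proof}
By (\ref{couple}), it suffices to prove this under $\tilde P$. For an ordered pair of states $e=(e^-,e^+)$, put $s_e=[e^+]-[e^-]-1$. Call $e$ a \textit{slip} if $\omega^{s_e}\ne1$. Sums over $e$ below run over slips. Define
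\[
\ell=\frac\tau\eta,\qquad r(\theta)=\sum_e\Pi_\theta(e),\qquad
w_e(\theta)=\frac{\Pi_\theta(e)}{\ell+r(\theta)},\qquad \chi(\theta)=\frac{\ell}{\ell+r(\theta)} .
\]
The functions $w_e$ and $\chi$ are $C/\ell$-Lipschitz. They satisfy $\chi+\sum_ew_e=1$ and $\chi(\theta)\Pi_\theta(e)=\ell w_e(\theta)$.

\textit{Step 1: decomposition.} The phase $Z_j=\omega^{[Y_j]-j}$ changes only at slips. Summation by parts gives
\[
\sum_{j<N}a_j\chi(\theta_j)\omega^{[Y_j]}
=\sum_{j<N}(\beta_{j+1}-\beta_j)\chi(\theta_j)Z_j
=-\sum_{j<N}\beta_{j+1}\chi(\theta_j)(Z_{j+1}-Z_j)+O(\tau+\tau T/\ell).
\]
The error is $O(\eta T)$. Separating the last sum into its compensator and a martingale, we obtain
\[
\sum_{j<N}a_j\omega^{[Y_j]}=U+R+W+O(\eta T),
\]
where $W$ is the terminal value of a $\tilde P$-martingale and
\begin{align*}
U&=\sum_e\sum_{j<N}a_jw_e(\theta_j)\omega^{[Y_j]},\\
R&=\ell\sum_e(1-\omega^{s_e})\omega^{[e^-]}\sum_{j<N}\beta_{j+1}\omega^{-j}w_e(\theta_j)1\{Y_j=e^-\}.
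\end{align*}

Freedman's inequality \cite{freedman} states that a real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $V$, exceeds $x$ in modulus with probability at most $2\exp(-x^2/(2V+2bx))$. For the real and imaginary parts of $W$ we can take $b=C\tau$ and $V=CN\tau^2\ell$, because $\chi^2r\le\ell$. As $\tau\le\tau^3/\alpha$, this gives
\[
\tilde P(|W|>\eta T)\le e^{-c\alpha/\tau^3}.
\]

\textit{Step 2: the mean of $U$ under $Q$.} Let $Q$ be as in Lemma \ref{entropy}, and set $\delta_j=\alpha/\ell+\sum_{m=j}^{j+l_0-1}\sqrt{\D_m/\ell}$. That lemma and the Cauchy--Schwarz inequality give
\begin{align}
\sum_{j<N}\delta_j\le C\Big(\frac1\ell+\sqrt{\frac I{\alpha\ell}}\Big)\le\frac{C\eta^2T}{\tau^2}.\label{delta}
\end{align}
Fix a slip $e$ and take $w=w_e$. Lemma \ref{edge} applies to $e$ and to every strong edge.

Suppose $[y']=[y]+s_e$. By the choice of $l_0$, there are walks of length $l_0$ from $y$ and from $y'$ to a common state, the first using $e$ once and otherwise strong edges, and the second using only strong edges. Hence $|J_j^w(y)-J_j^w(y')|\le C\delta_j$.

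For $m\in\mathbb Z_p$ let $\bar J(m)=\sum_{[y]=m}\Gamma_{\theta^*}(y)J^w_j(y)$. The classes have equal mass, so $|\bar J(m+s_e)-\bar J(m)|\le C\delta_j$. Since $\omega^{s_e}\neq1$, it follows that $|\sum_m\omega^m\bar J(m)|\le C\delta_j$. Using $\Gamma_\theta=\Gamma_{\theta^*}+O(\eta)$, we get
\[
\big|E_Q[w_e(\theta_j)\omega^{[Y_j]}]\big|\le C(\delta_j+\eta).
\]
By (\ref{delta}) and $\alpha\le\tau^2$, we conclude that $|E_QU|\le C\eta T$.

\textit{Step 3: the mean of $R$ under $Q$.} Now take $w(\theta)=w_e(\theta)\Gamma_\theta(e^-)$, and write
\[
J_j=J_j^w(e^-)=E_Q[w_e(\theta_j)1\{Y_j=e^-\}]\in[0,1].
\]
Complete $e$ by strong edges to a closed walk of length $l\le|S|$. Then $l+s_e\equiv0\pmod p$, so $\omega^l\ne1$. Lemma \ref{edge}, applied along this walk, gives $|J_{j+l}-J_j|\le C\delta_j$.

Let $\Sigma=\sum_{j<N}\beta_{j+1}\omega^{-j}J_j$. Shifting the index by $l$ and using $|\beta_{j+l+1}-\beta_{j+1}|\le C\alpha$, we find
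\[
\Sigma=\omega^{-l}\Sigma+O\Big(\tau+N\alpha+\tau\sum_{j<N}\delta_j\Big).
\]
By (\ref{delta}), $|E_QR|\le C\ell(1+\eta^2T/\tau)\le C\eta T$.

\textit{Step 4: from means to probabilities.} We have shown that $|E_Q(U+R)|\le C_0\eta T$, with the same $C_0$ for every event $\mathcal A$ of probability at least $e^{-I}$. For $\zeta\in\{\pm1,\pm i\}$, the event $\{{\rm Re}\,\zeta(U+R)>C_0\eta T\}$ must therefore have probability less than $e^{-I}$; otherwise we could take it as $\mathcal A$. Thus $\tilde P(|U+R|>2C_0\eta T)\le4e^{-I}$, which completes the proof.
\end{proof}

Write $\varepsilon_j=f(\theta_j,Y_j)-h(\theta_j)+M_{j+1}$ for the full noise.

\begin{lem}\label{window}
$P\big(\|\sum_{j<N}a_j\varepsilon_j\|>C\sqrt\eta\,T\big)\le e^{-c\alpha/\tau^3}$.
\end{lem}
\begin{proof}
Replacing $\theta_j$ by $\theta^*$ in $f-h$ changes the sum by $O(\eta T)$. Expand
\[
f(\theta^*,y)-h(\theta^*)=f_0(y)+\sum_{\omega^p=1,\ \omega\ne1}b_\omega\,\omega^{[y]},
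\]
where $f_0$ has $\Gamma_{\theta^*}$-mean zero on each cyclic class. Lemma \ref{periodic} handles the terms $b_\omega\omega^{[y]}$.

The functions $\Pi_{\theta^*}^mf_0$ tend to zero geometrically. With $m=\lceil\eta^{-1/2}\rceil$,
\[
\|E[f_0(Y_{j+m})\mid\F_j]\|\le\|\Pi_{\theta^*}^mf_0\|_\infty+Cm\eta\le C\sqrt\eta .
\]
Along each residue class of $j$ modulo $m$, the variables $f_0(Y_{j+m})-E[f_0(Y_{j+m})\mid\F_j]$ are bounded martingale differences. Apply Azuma's inequality to these $m$ sequences and to $\{M_j\}$. Outside an event of probability $e^{-c/\alpha}$, their weighted sums contribute at most $\eta T$ in total. The first $m$ terms contribute $O(m\alpha)$.
\end{proof}

We now return to the original time index.

\begin{thm}\label{main}
Assume \textbf{(A1)}--\textbf{(A4)} and $(\mathbf B_\gamma)$ with $1/3<\gamma\le1/2$. There is a $c>0$ such that, for all sufficiently large $n_0$,
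\[
P(\theta_n\to H\mid\F_{n_0})\ge1-\exp\big(-c\,n_0^{k(3\gamma-1)}\big)\qquad\text{on }\{\theta_{n_0}\in B\}.
\]
\end{thm}
\begin{proof}
We follow the scheme of \cite{borkar}. Choose $\delta\in(0,1)$ so that $B$ contains the $2\delta$-neighbourhood of $H$. Choose $T^*>0$ so that all solutions of (\ref{ode}) starting in $\bar B$ are within $\delta$ of $H$ from time $T^*$ on. Let $\mathcal K$ be the closed $1$-neighbourhood of the union of these solutions. It is compact.

Fix $\epsilon>0$. For each $\theta^*\in\mathcal K$, choose $\eta$ so that $C\sqrt\eta\le\epsilon$ in Lemma \ref{window}. Cover $\mathcal K$ by finitely many of the resulting balls, and let $T\le1$ be their smallest radius. Divide the time after $n_0$ into blocks of o.d.e.\ duration between $T/2$ and $T$. Call a block \textit{bad} if it starts in $\mathcal K$ and some initial partial sum of $a(j)\varepsilon_j$ in it has norm greater than $\epsilon T$. By Lemma \ref{window}, the conditional probability that a bad block exists is at most
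\begin{align}
\sum_{n\ge n_0}Cn\exp\big(-c\,n^{k(3\gamma-1)}\big)\le\exp\big(-c'n_0^{k(3\gamma-1)}\big).\label{union}
\end{align}

Suppose no block is bad, and start at a block boundary with the iterate in $B$. For an o.d.e.\ time $T^*+1$, and while the iterates remain in $\mathcal K$, the partial sums of the noise are at most $(2T^*+3)\epsilon$. If $\epsilon$ is small and $n_0$ is large, Gronwall's inequality keeps the iterates within $\delta$ of the o.d.e.\ solution during this time. So they remain in $\mathcal K$, and they are in $B$ at the first block boundary after time $T^*$. By induction, they stay in $\mathcal K$ forever and visit $B$ infinitely often.

Finally, apply (\ref{union}) and the Borel--Cantelli lemma along a sequence $\epsilon\to0$. Almost surely on the event just described, the sums of $a(j)\varepsilon_j$ over intervals of o.d.e.\ duration at most one tend to zero. Bounded iterates with this property that visit a compact subset of $G$ infinitely often converge to $H$. This is the Kushner--Clark lemma; see \cite[Proposition 4.1 and Theorem 6.10]{benaim}.
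\end{proof}

\subsection{Discussion on the assumptions}

\subsubsection{Kernels that do not depend on the iterate}
The following elementary fact shows that the exponent $1/3$ is due to iterate dependence.

\begin{prop}\label{fixed}
Let the steps satisfy \textbf{(A4)}. The lock-in probability tends to one as $n_0\to\infty$, for every recursion satisfying \textbf{(A1)}--\textbf{(A3)} with a constant kernel, if and only if $\tau_\omega(n)\to0$ for every root of unity $\omega\ne1$.
\end{prop}
\begin{proof}
A constant kernel makes no slips, so the sum in Lemma \ref{periodic} has modulus at most $\tau_\omega(n)$. If this tends to zero, the rest of the proof of Theorem \ref{main} gives the bound $1-\exp(-c\,n_0^k)$.

Conversely, take $Y_n=\omega^n$ and $f(\theta,y)=y-\theta$ in $\mathbb C$, with $M_n=0$. Then
\[
\sum_{j=n}^{m-1}a(j)\omega^j=\theta_m-\theta_n+\sum_{j=n}^{m-1}a(j)\theta_j,
\]
so $\theta_n\to0$ forces $\tau_\omega(n)\to0$.
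\end{proof}

\subsubsection{Aperiodic kernels}
The proof uses $(\mathbf B_\gamma)$ only for those $\omega$ whose order divides the period of some $\Pi_\theta$ with $\theta\in\mathcal K$. If all these kernels are aperiodic, no balance condition is needed.

\subsubsection{Infinite state spaces}
A bounded Lipschitz solution of the Poisson equation, as assumed in \cite{kb}, cannot replace \textbf{(A1)}. Let the chain move from $n$ to $n+1$ on the compact space $\{0,1,\dots,\infty\}$, with $\infty$ absorbing. Put $v(n)={\rm sign}(a(n)-a(n-1))$ for $1\le n<\infty$, put $v(0)=v(\infty)=0$, and let $f(\theta,n)=-\theta+v(n)-v(n+1)$. Then $v$ solves the Poisson equation. Starting from $Y_0=0$, the noise sum over a window equals $\sum|a(j)-a(j-1)|+o(1)$. Convergence in that generality therefore requires the variation of the steps over unit windows to vanish.

\section{Almost sure convergence}\label{conv}

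\subsection{Convergence without a stability assumption}

\begin{cor}\label{as}
Assume \textbf{(A1)}--\textbf{(A4)} and $(\mathbf B_\gamma)$ with $\gamma>1/3$. Almost surely on the event that the iterates visit some compact subset of $G$ infinitely often, $\theta_n\to H$. In particular, $\theta_n\to H$ almost surely if for each $\epsilon>0$ there is a compact $K_\epsilon\subset G$ with $\limsup_nP(\theta_n\in K_\epsilon)\ge1-\epsilon$.
\end{cor}
\begin{proof}
By L\'evy's zero-one law, $P(\theta_m\to H\mid\F_n)$ converges to the indicator of $\{\theta_m\to H\}$. By Theorem \ref{main}, it tends to one along visits to $B$. Exhaust $G$ by countably many such sets $B$. For the last assertion, use $P(\theta_n\in K_\epsilon\text{ i.o.})\ge\limsup_nP(\theta_n\in K_\epsilon)$.
\end{proof}

When $G=\mathbb R^d$, the last condition is the asymptotic tightness of \cite{kb}. The idea of passing from lock-in and tightness to convergence is due to Kamal \cite{kamal}.

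\subsection{Comparison with related literature}

The convergence theorems of \cite{kb,bmp,amp} cover more general state spaces than ours, and they assume monotone steps. The results of \cite{fort,bcdkm} assume regularity of $\log(a(n)/a(n+1))$ or of $1/a(n+1)-1/a(n)$, which forces $a(n+1)/a(n)\to1$. Lauand and Meyn \cite{lm} remove square summability for power-law steps. Li, Luo and Zhang \cite{llz} obtain time-uniform concentration for Lipschitz iterate-dependent kernels, with aperiodic chains and power-law steps. None of these results allows consecutive steps to keep oscillating by a fixed factor.

Irregular steps can be treated by conditions on the weighted noise sums themselves \cite{ky}, and random steps are used in \cite{av}. Lemma \ref{window} verifies a condition of the former kind when the period of the kernel changes with the iterate. Resonance between periodic data and momentum is studied in \cite{banman}, where the data do not depend on the iterate. We know of no earlier result that identifies the feedback mechanism of the next section or its critical exponent.

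\section{Failure of lock-in at the critical exponent}\label{fail}

Identify $\mathbb R^2$ with $\mathbb C$ and let $S=\{1,i,-1,-i\}$. Starting from $|\theta_0|\le1$ and $Y_0=1$, consider
\begin{align}
\theta_{n+1}=\theta_n+a(n)(Y_n-\theta_n),\qquad
Y_{n+1}=\begin{cases}-iY_n&\text{with probability }r(\theta_n),\\ \ \ \,iY_n&\text{otherwise,}\end{cases}\label{ex}
\end{align}
where $r(\theta)=\frac18\min\{1,({\rm Re}\,\theta)^-\}$ and $x^\pm=\max(\pm x,0)$. Each kernel is irreducible with uniform invariant law, so $h(\theta)=-\theta$. The Poisson equation has the bounded Lipschitz solution $v_\theta(y)=y/(1-i(1-2r(\theta)))$.

Call the first transition in (\ref{ex}) a \textit{flip}. The sign $\sigma_n=i^{-n}Y_n\in\{\pm1\}$ changes exactly at flips.

Fix $k\in(1/2,1]$ and a large constant $K$. Put $a(n)=1/2$ for $n<16$. In the $j$th \textit{epoch} $16^j\le n<16^{j+1}$, $j\geq1$, put
\begin{align}
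\alpha=16^{-jk},\quad L=\lceil K\alpha^{-2/3}\rceil,\quad\tau=L\alpha,\qquad
a(n)=\begin{cases}2\alpha&\text{if }n\equiv\big\lfloor\frac{n-16^j}{4L}\big\rfloor\pmod4,\\ \alpha&\text{otherwise.}\end{cases}\label{steps}
\end{align}
Thus every fourth step is doubled, and the pattern shifts by one place after every $4L$ steps. Note that $\tau^3/\alpha\ge K^3$ and $\tau^3/\alpha\to K^3$ as $j\to\infty$. Since $a(n)\le1$, we always have $|\theta_n|\le1$.

Divide each epoch into \textit{groups} of four steps, and into \textit{moves} of $L$ groups numbered $q=0,1,\dots$. The last move may be incomplete.

The steps satisfy \textbf{(A4)}, and they also satisfy $(\mathbf B_{1/3})$. Indeed, a late window of unit o.d.e.\ duration meets at most two epochs and $O(1/\tau)$ moves. If $\omega^4=1\ne\omega$, move $q$ contributes $\tau\omega^q$ to $\sum a(n)\omega^n$, so the partial sums are $O(\tau)$. If $\omega^4\ne1$, each move contributes $O(\alpha)$, for a total of $O(\alpha/\tau)=O(\tau)$.

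\begin{rmk}
Informally, in the right half-plane there are no flips, and the iterate travels around a square of side $\tau$. The left half-plane acts as a wall that returns the iterate with $\sigma$ reversed. The iterate then never traverses the descending side of its square, and it climbs along the wall. At depth $z$ inside the wall it diffuses with coefficient of order $\alpha/z$. Sinking to depth $\tau$ thus takes an o.d.e.\ time of order $\tau^3/\alpha$, and the restoring force can prevent this once $\tau^3/\alpha$ is large. The lemmas below make this precise.
\end{rmk}

Moves $2s$ and $2s+1$ form \textit{stage} $s$. We call them \textit{horizontal} and \textit{vertical}, and we call the time between them the \textit{middle} of the stage. At the beginning of a group in stage $s$, write
\[
x={\rm Re}\,\theta,\qquad z=x^-,\qquad u=(-1)^s\sigma .
\]
Let $\Delta$ denote the increment over the group, with $s$ held fixed. Let $E'$ denote conditional expectation at the beginning of the group, and let $\hor$ indicate that the group belongs to a horizontal move. Fix $n_*$, and write $\mathbb E$ and $\mathbb P$ for expectation and probability given $\F_{n_*}$. From now on, $C$ and $O(\cdot)$ are independent of $K$. Statements concern sufficiently late epochs, and $o(1)$ refers to $j\to\infty$ with $K$ and $n_*$ fixed.

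Within a group the iterate moves by at most $10\alpha$. Each of the four transitions is a flip with probability $z/8+O(\alpha)$, and no flip is possible if $x\ge10\alpha$. A group containing a flip ends with $x\le10\alpha$. A group without flips maps
\begin{align}
x\mapsto\lambda x+\alpha u\hor+O(\alpha^2),\qquad\lambda=(1-\alpha)^3(1-2\alpha).\label{free}
\end{align}

Put $\rho(z)=1-(1-z/4)^4$. On $[0,1]$ this function is $1$-Lipschitz, with $\rho(z)\ge z/2$ and $0\le z-\rho(z)\le z^2/2$. For an arbitrary group,
\begin{align}
E'\Delta u&=-\rho(z)u+O(\alpha),\label{du}\\
|E'\Delta x+5\alpha x-\alpha u\hor|&\le\alpha z+C\alpha^2,\label{dx}\\
E'\Delta\,{\rm Im}\,\theta+5\alpha\,{\rm Im}\,\theta&=\alpha u(1-\hor)+O(\alpha z+\alpha^2).\label{dy}
\end{align}
The first relation follows from the flip probabilities. For the others, number the steps of the group $0,\dots,3$, so that
\[
\Delta\theta=-5\alpha\theta+(a_0\sigma_0-a_2\sigma_2)+i(a_1\sigma_1-a_3\sigma_3)+O(\alpha^2).
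\]
Here $(a_0-a_2)\sigma_0=\alpha u\hor$ and $a_2E'|\sigma_0-\sigma_2|\le\alpha z+C\alpha^2$, which gives (\ref{dx}). The imaginary part is treated in the same way.

Let $\bar x_m$, indexed by the groups of the epoch, solve
\[
\bar x_{m+1}=\lambda\bar x_m+\alpha(-1)^s\hor,\qquad\bar x_{m+2L}=-\bar x_m .
\]
This sequence is monotone on each move. Its largest modulus is
\[
A=\bar x_L=\frac{\alpha\sum_{l<L}\lambda^l}{1+\lambda^{2L}}=\big(\tfrac12+o(1)\big)\tau .
\]
Set $X=x-\sigma\bar x$. At the middle of a stage, $x=X+uA$.

\begin{lem}\label{confine}
Throughout the second half of every late epoch,
\[
X\le A+C\alpha,\qquad x\le2\tau,\qquad\mathbb Ez^2\le C\alpha/\tau\le C\tau^2/K^3 .
\]
\end{lem}
\begin{proof}
A group without flips maps $X$ to $\lambda X+O(\alpha^2)$. A group with a flip ends with $X\le A+10\alpha$. Hence, after $m$ groups of the epoch,
\begin{align}
X_m\le\max\{A,\lambda^mX_0^+\}+C\alpha.\label{X}
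\end{align}

Next, $\Delta(z^2)\le-2z\Delta x+(\Delta x)^2$. By (\ref{dx}) and then (\ref{du}),
\[
E'\Delta(z^2)\le-8\alpha z^2-2\alpha uz\hor+C\alpha^2\le-7\alpha z^2+2\alpha\hor E'\Delta u+C\alpha^2 .
\]
Take expectations and iterate. By summation by parts, the terms in $\Delta u$ from one horizontal move, or an initial part of it, contribute at most $4\alpha$ times the largest discount factor on that move. These factors decrease geometrically into the past, with ratio $(1-7\alpha)^{2L}$, so their sum is at most $C/\tau$. Therefore
\begin{align}
\mathbb Ez_m^2\le(1-7\alpha)^m\,\mathbb Ez_0^2+C\alpha/\tau.\label{z}
\end{align}

An epoch has at least $15/(4\alpha)$ groups. In its second half, both $\lambda^m$ and $(1-7\alpha)^m$ are at most $e^{-9}$. From one late epoch to the next, $\tau$ decreases by a factor less than $3$, and $\alpha/\tau$ by a factor less than $7$. Thus the values of $b=x_0^+/\tau$ and $\tilde b=(\tau/\alpha)\mathbb Ez_0^2$ in successive epochs satisfy
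\[
b_{j+1}\le3(1.1+e^{-9}b_j),\qquad\tilde b_{j+1}\le7(C+e^{-9}\tilde b_j).
\]
Eventually $b_j\le4$ and $\tilde b_j\le8C$, uniformly over sample paths. Substituting in (\ref{X}) and (\ref{z}) proves the lemma.
\end{proof}

Fix $N=\lfloor1/(10\tau)\rfloor$ consecutive complete stages in the second half of the epoch. Their total o.d.e.\ duration is at most one. Let $x^{(s)},z^{(s)},u^{(s)}$ be the values at the middle of stage $s$. Sums over $s$ run over these $N$ stages. We first show that a fixed fraction of the vertical moves begin in the right half-plane.

\begin{lem}\label{outside}
$N^{-1}\sum_s\mathbb P(x^{(s)}>0)\ge\frac14-C/K-o(1)$.
\end{lem}
\begin{proof}
Put $\ell=\tau/K$ and
\[
\phi(x)=\max(x,-\ell),\qquad\Psi(x)=\int_0^{x^-}t\min(t,\ell)\,dt .
\]
Then $0\le\Psi\le\ell z^2$. The derivative $\Psi'=\phi z$ is $2\ell$-Lipschitz and bounded in modulus by $\ell z$. By (\ref{dx}),
\[
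\alpha^{-1}E'\Delta\Psi=u\phi z\hor+O(\ell z^2+\ell\alpha).
\]

In a horizontal group, write $\Delta(u\phi)=\phi\,\Delta u+(u+\Delta u)\Delta\phi$. If $x\ge10\alpha$, then $\Delta u=z=0$; otherwise $|\phi|\le\ell$. In both cases (\ref{du}) gives
\[
E'[\phi\,\Delta u]=-u\phi z+O(\ell z^2+\ell\alpha).
\]
Also, $\Delta\phi$ is $\Delta x$ times a number in $[0,1]$, and this number is one if $z\le\ell/2$. By (\ref{free}) and the bound on the probability of a flip,
\[
E'[(u+\Delta u)\Delta\phi]\ge\alpha1\{z\le\ell/2\}-C\alpha(|x|+\alpha).
\]
When we add these relations, the terms $u\phi z$ cancel. Lemma \ref{confine} gives $\mathbb P(z>\ell/2)\le C/K$, $\ell\,\mathbb Ez^2\le C\alpha/K$ and $\mathbb E|x|=o(1)$. Hence, in every group,
\[
\mathbb E\big[\hor\Delta(u\phi)+\alpha^{-1}\Delta\Psi\big]\ge\alpha\big(\hor-C/K-o(1)\big).
\]

Sum over the $N$ stages. The terms in $\Psi$ telescope and contribute at most $C/K$. The increment of $u\phi$ over a horizontal move is at most $2\ell$ plus the values of $x^+$ at its two ends. By (\ref{free}) and the bound on $x$ after a flip, a vertical move increases $x^+$ by at most $C\alpha$. Since $N\tau\to1/10$, we obtain
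\[
2\sum_s\mathbb E(x^{(s)})^+\ge N\tau\big(1-C/K-o(1)\big).
\]
The bound $x^{(s)}\le2\tau$ now gives the claim.
\end{proof}

Next, a vertical move rarely begins downwards unless it begins well inside the wall.

\begin{lem}\label{down}
Uniformly in $s$, $\ \mathbb P(u^{(s)}=-1,\ x^{(s)}>-\tau^2)=o(1)$.
\end{lem}
\begin{proof}
Note that $\alpha=o(\tau^2)$. If $u^{(s)}=-1$ and the horizontal move has no flip, Lemma \ref{confine} gives
\[
x^{(s)}\le\lambda^LA-A+C\alpha=-\big(\tfrac52+o(1)\big)\tau^2 .
\]
So, on the event in question, the horizontal move contains a flip. Suppose its last group with a flip ends at $x'\le10\alpha$ and is followed by $l\ge0$ further groups. These have $u=-1$, so
\[
-\tau^2<x^{(s)}=\lambda^lx'-\alpha\sum_{m<l}\lambda^m+O(\alpha).
\]
As $\lambda^l\geq\lambda^L=1-o(1)$, this forces $l\le2\tau^2/\alpha$ and $x'\ge-2\tau^2$. Thus one of the last $C\tau^2/\alpha$ groups of the move starts with $z\le3\tau^2$ and contains a flip. For a given group this has probability at most $C\tau^2$. The total is $C\tau^4/\alpha=o(1)$.
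\end{proof}

Finally we compute the mean displacement in a vertical move. Define
\[
\kappa(z)=\frac1L\sum_{l<L}(1-\rho(z))^l .
\]
Then $\kappa(0)=1$, $0\le\kappa\le1$, and $\kappa(z)\le2/(Lz)\le2/K^3$ for $z\ge\tau^2$.

\begin{lem}\label{vertical}
The average of $\mathbb Eu$ over the groups of the vertical move of stage $s$ equals $\mathbb E[u^{(s)}\kappa(z^{(s)})]+O(\tau)$.
\end{lem}
\begin{proof}
Condition on the history at the middle of the stage, and number the following groups $l=0,\dots,L-1$. By (\ref{free}) and the flip probabilities, $E'|\Delta z|\le C\alpha(z+\alpha)$ in these groups. Gronwall's inequality gives $E|z_l-z_0|\le C\tau(z_0+\alpha)$. By (\ref{du}),
\[
Eu_{l+1}=(1-\rho(z_0))Eu_l+O(\tau z_0+\alpha).
\]
Since $\rho(z_0)\ge z_0/2$ and $L\alpha=\tau$, iteration gives $Eu_l=(1-\rho(z_0))^lu_0+O(\tau)$. Average over $l$.
\end{proof}

\begin{thm}\label{counter}
Let $k\in(1/2,1]$ and let $K$ be sufficiently large. The recursion (\ref{ex}) with steps (\ref{steps}) satisfies \textbf{(A1)}--\textbf{(A4)} and $(\mathbf B_{1/3})$. Its iterates are bounded and its o.d.e.\ is $\dot\theta=-\theta$. Nevertheless,
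\[
\limsup_{n\to\infty}|\theta_n|\ge\frac1{150}\qquad\text{a.s.}
\]
In particular, $P(\theta_n\to0\mid\F_{n_0})=0$ for every $n_0$.
\end{thm}
\begin{proof}
The hypotheses were checked above. By the properties of $\kappa$,
\[
u\kappa(z)\ge1\{x>0\}-2\cdot1\{u=-1,\ x>-\tau^2\}-2/K^3 .
\]
Sum (\ref{dy}) over the $2NL$ groups of our stages and take expectations. By Lemmas \ref{confine}--\ref{vertical}, the right side is
\[
\tau\sum_s\mathbb E[u^{(s)}\kappa(z^{(s)})]+o(1)\ge\frac1{40}-\frac CK-o(1)\ge\frac1{50},
\]
provided $K$ is large and the epoch is late. Since $5\alpha\cdot2NL\le1$, the left side is at most $3\,\mathbb E\sup_{n\ge16^j}|\theta_n|$. Letting $j\to\infty$ gives
\[
E\big[\limsup\nolimits_n|\theta_n|\ \big|\ \F_{n_*}\big]\ge\frac1{150}.
\]
Now let $n_*\to\infty$ and apply the martingale convergence theorem.
\end{proof}

\begin{rmk}
Keep the steps (\ref{steps}), but replace $r(\theta_n)$ by $r(\vartheta)$ for any fixed $\vartheta$. Then $\theta_n\to0$ almost surely, by Proposition \ref{fixed} and the proof of Corollary \ref{as}. The failure is therefore caused by the feedback from the iterate to the kernel.
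\end{rmk}

\section{Conclusion}

Since $(\mathbf B_{1/3})$ implies $(\mathbf B_\gamma)$ for every smaller $\gamma$, Theorems \ref{main} and \ref{counter} show that, under \textbf{(A1)}--\textbf{(A4)}, condition $(\mathbf B_\gamma)$ can replace monotonicity exactly when $\gamma>1/3$. This threshold concerns the class of step sequences; we have not characterized the individual sequences that work for all kernels. We also do not know whether the power $k(3\gamma-1)$ in the lock-in bound is optimal, or whether \textbf{(A3)} can be relaxed to arbitrary bounded martingale differences. It would be interesting to find the critical exponent for kernels smoother than Lipschitz.

\end{document}
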